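# Wasserstein Means of Discrete Measures with Random Weights: Sharp Convexity, and the Minimax Exponent in Dimension at Least Five

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilevel clustering via Wasserstein means summarizes each group of data by a measure with a few atoms, and each global cluster by a barycenter of these summaries. Barycenters of discrete measures can be non-unique and unstable. We show that randomness of the weights removes both defects.

We consider random measures on a ball of $\mathbb R^d$, $d\ge2$, whose law contains a component with $k\ge2$ independent atoms, uniform on some smaller ball, and independent weights, uniform on the simplex. The rest of the law is arbitrary. The barycenter functional is then uniformly convex with modulus $W_1^{d+1}$, and this exponent is optimal for every $k$. For $d\ge5$, the barycenter of $m$ sampled measures converges in $W_1$ at rate $m^{-1/(2d-1)}$, up to logarithms. No estimator achieves a better exponent uniformly over this class when the required weight of the component is a small enough constant. Polynomial rates hold for $d=2,3,4$. The upper bounds extend to multilevel Wasserstein means with separated global clusters, with an additional term for the error within groups.

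## 1. Introduction

Grouped data call for clustering at two levels: among the observations of each group, and among the groups. Ho et al. (2017) formulated both tasks as one optimization problem, multilevel Wasserstein means (MWM). Each group is represented by a finitely supported local measure. Each global cluster is represented by a Wasserstein barycenter (Agueh and Carlier, 2011) of the local measures assigned to it. Ho et al. proved convergence to a set of optimal solutions when the number of groups is fixed and their sizes grow.

The global means, however, are meant to describe a population of groups. One therefore wants to know whether the population determines them, and how many groups are needed to learn them.

The existing theory of barycenters does not answer these questions when $d\ge2$. Le Gouic and Loubes (2017) proved consistency without rates. Le Gouic et al. (2023) obtained parametric rates assuming bi-Lipschitz optimal maps from the barycenter, which for discrete measures forces all groups to have the same weights. Carlier, Delalande and Mérigot (2024) proved Hölder stability when a positive fraction of the measures have regular densities, and the rate $m^{-1/30}$ when all of them do. They also showed that stability can fail completely for two-atom measures. More recent results concern smooth input measures (Li, Zhu and Chen, 2026) or the objective value of sparse barycenters (Portales, Pauwels and Cazelles, 2025).

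This paper treats populations that may consist entirely of discrete measures. The source of regularity is that the proportions of the local clusters vary between groups. They do so in the simulations of Ho et al., where the weights are uniform on the simplex. We impose no regularity on the barycenter, which can be singular.

We work on a ball of $\mathbb R^d$, $d\ge2$, under a lower bound on the law of the atoms and weights (Definition 3.1). Our contributions are:

- (i) a uniform convexity inequality with the optimal exponent $d+1$, for every number of atoms $k\ge2$, which gives uniqueness and Hölder stability;
- (ii) a polynomial rate for the empirical barycenter, equal to $m^{-1/(2d-1)}$ up to logarithms when $d\ge5$;
- (iii) a minimax lower bound of order $m^{-1/(2d-1)}$, when the constant in Definition 3.1 is small enough;
- (iv) rates for the global means of MWM as the number of groups grows, when the global clusters are separated.

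One ingredient is a relation between uniform weights and random assignment, whose form for expected costs is due to Xu (2026). The main new step recovers a measure, with sharp error, from the law of its optimal transport prices.

Section 2 gives background. Section 3 presents the convexity inequality and two special cases. Section 4 gives the convergence rates, and Section 5 discusses what remains open. Proofs of the theorems are in the appendices.

## 2. Background

Throughout, $\Theta$ is the closed unit ball of $\mathbb R^d$ and $d\ge2$. We write $\mathcal P(\Theta)$ for the probability measures on $\Theta$, $\mathcal O_k(\Theta)$ for those with at most $k$ atoms, and $\Delta_k$ for the probability simplex.

**Wasserstein distances.** For $r\ge1$, $W_r^r(G,H)$ is the minimum of $\int\|x-y\|^r d\pi$ over couplings $\pi$ of $G$ and $H$. On $\Theta$ we have $W_1\le W_2\le(2W_1)^{1/2}$ and
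$$|W_2^2(G,H)-W_2^2(G',H)|\le4W_1(G,G').\tag{1}$$

**Wasserstein barycenter.** A barycenter of a law $\mathcal D$ on $\mathcal P(\Theta)$ is a minimizer over $\mathcal P(\Theta)$ of
$$F_{\mathcal D}(H)=\mathbb E_{G\sim\mathcal D}W_2^2(H,G).$$
One exists by compactness. The function $W_2^2(\cdot,G)$ is convex under mixtures, so the midpoint gap
$$J_G(H,H')=\tfrac12W_2^2(H,G)+\tfrac12W_2^2(H',G)-W_2^2\Big(\frac{H+H'}2,G\Big)$$
is nonnegative. We put $J_{\mathcal D}=\mathbb E_{G\sim\mathcal D}J_G$.

**Multilevel Wasserstein means.** Let $P^j$ be the empirical measure of group $j$, for $j=1,\dots,m$. The MWM problem is
$$\min_{\widehat G_j\in\mathcal O_{k_j}(\Theta),\ \widehat H_1,\dots,\widehat H_M}\ \sum_{j=1}^m\Big[W_2^2(\widehat G_j,P^j)+\frac1m\min_iW_2^2(\widehat G_j,\widehat H_i)\Big].\tag{2}$$

## 3. Wasserstein means with random weights

### 3.1 Uniform convexity

Let $k\ge2$ and let $U\subseteq\Theta$ be a ball of positive radius. Denote by $\mathcal D_{k,U}$ the law of $\sum_{i=1}^kp_i\delta_{a_i}$, where the $a_i$ are uniform on $U$, $p$ is uniform on $\Delta_k$, and all are independent.

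**Definition 3.1.** For $\kappa\in(0,1]$, a law $\mathcal D$ on $\mathcal P(\Theta)$ is *$(k,U,\kappa)$-regular* if $\mathcal D\ge\kappa\mathcal D_{k,U}$.

The condition holds if the atoms have a joint density bounded below on $U^k$ and the weight vector is independent of them and Dirichlet with parameters at most one. It survives mixing with an arbitrary law, with a smaller $\kappa$. Unless stated otherwise, constants $c,C>0$ depend only on $d,k,U,\kappa$.

**Theorem 3.1.** *If $\mathcal D$ is $(k,U,\kappa)$-regular, then for all $H,H'\in\mathcal P(\Theta)$,*
$$J_{\mathcal D}(H,H')\ge c\,W_1(H,H')^{d+1}.$$
*For every $k\ge2$ and every $U$, the inequality fails for $\mathcal D_{k,U}$ if $d+1$ is replaced by a smaller exponent.*

**Corollary 3.2.** *A $(k,U,\kappa)$-regular law $\mathcal D$ has a unique barycenter $H^*$, and*
$$F_{\mathcal D}(H)-F_{\mathcal D}(H^*)\ge cW_1(H,H^*)^{d+1}.$$
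*If $H'$ is a barycenter of any law $\mathcal D'$ on $\mathcal P(\Theta)$, and $(G,G')$ is any coupling of $\mathcal D$ and $\mathcal D'$, then*
$$W_1(H',H^*)\le C\big(\mathbb EW_1(G,G')\big)^{1/(d+1)}.$$

Indeed, $F_{\mathcal D}(H)-F_{\mathcal D}(H^*)\ge2J_{\mathcal D}(H,H^*)$ for any minimizer $H^*$. The last claim then follows from (1).

**High level idea.** The derivative of the transport cost, as mass moves from the second atom to the first, is a price difference. The gap $J_{\mathcal D}(H,H')$ controls the distance between the laws of this price difference under $H$ and under $H'$.

When $k=2$, these laws are one-dimensional projections of $H$ and $H'$. The resulting distance is the energy distance, for which comparisons with $W_1$ are known (Hertrich et al., 2024). When $k>2$, the other atoms distort the projections in a way that depends on the unknown measure.

The price difference is nevertheless distributed as an increment $N(a_2)-N(a_1)$ of a random convex piecewise affine function whose slopes are samples from $H$. We read off these slopes from a windowed Fourier transform of $e^{\mathrm i\tau N}$. Errors arise only from windows that cross a face of $N$, and their leading contribution cancels when $H$ is compared with $H'$.

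### 3.2 Properties in special cases

In both examples there are two atoms, independent and uniform on a ball centered at the origin.

**Example 1.** Fix both weights at $1/2$, and put $\mu=\frac12\mathbb E|\langle e_1,a_1-a_2\rangle|$. In any coupling of $H$ and $G$, the expected inner product is at most $\int\max_i\langle x,a_i\rangle dH$. Hence
$$F_{\mathcal D}(H)\ge\int(\|x\|^2-2\mu\|x\|)\,dH+\mathbb E\|a_1\|^2,$$
with equality when $H$ is symmetric about the origin. Every symmetric measure on the sphere of radius $\mu$ is therefore a barycenter. Random locations alone do not give uniqueness.

**Example 2.** Let the weights be uniform and $d=3$. Let $H^*$ be uniform on the sphere of radius $R=\mathbb E\|a_1-a_2\|/6$. Its projections are uniform on $[-R,R]$. The optimal map from $H^*$ to $G$ is thus the gradient of
$$\tfrac12\|a_1-a_2\|\,|\langle\theta,x\rangle-t|+\tfrac12\langle a_1+a_2,x\rangle,$$
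where $\theta$ is the direction of $a_1-a_2$ and $t$ is uniform on $[-R,R]$. Up to an additive constant, the mean of this potential is at most $\|x\|^2/2$, with equality for $\|x\|\le R$. By Kantorovich duality, $H^*$ is the barycenter. It has neither atoms nor a density.

## 4. Convergence rates

Let $G_1,\dots,G_m$ be i.i.d. from $\mathcal D$, with $m\ge3$. Define
$$F_m(H)=\frac1m\sum_{j=1}^mW_2^2(H,G_j),\qquad r_m=\Big(\frac{\log^4m}m\Big)^{1/\max\{2d-1,\;3(d+1)/2\}}.$$
The maximum in the exponent equals $2d-1$ when $d\ge5$.

**Theorem 4.1.** *Let $\mathcal D$ be $(k,U,\kappa)$-regular, with barycenter $H^*$. With probability at least $1-2/m$, every $H\in\mathcal P(\Theta)$ satisfies*
$$W_1(H,H^*)\le C\Big[r_m+\big(F_m(H)-\min F_m\big)^{1/(d+1)}\Big].$$

In particular, every empirical barycenter has expected error at most $Cr_m$. The next result shows that this exponent is optimal for $d\ge5$.

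**Theorem 4.2.** *For every $d\ge2$, $k\ge2$ and $U$, there are $\kappa_0,c>0$ such that, for $\kappa\le\kappa_0$ and all large $m$,*
$$\inf_{\widehat H}\ \sup_{\mathcal D}\ \mathbb E\,W_1(\widehat H,H^*)\ge c\,m^{-1/(2d-1)}.$$
*The infimum is over all estimators based on $G_1,\dots,G_m$. The supremum is over $(k,U,\kappa)$-regular laws supported on $\mathcal O_k(\Theta)$.*

We now turn to several global clusters. Let $\mathcal D=\sum_{i=1}^M\pi_i\mathcal D_i$, where $\mathcal D_i$ is $(k,U_i,\kappa)$-regular with barycenter $H_i^*$, and $\pi_{\min}=\min_i\pi_i>0$. Assume that the supports of the $\mathcal D_i$ have $W_2$-diameter at most $s$ and pairwise $W_2$-distance greater than $6s/\sqrt{\pi_{\min}}$. For $M=1$ this assumption is vacuous.

**Theorem 4.3.** *Under these assumptions, let $(\widehat G_j),(\widehat H_i)$ be a global minimizer of (2), for any data on $\Theta$ attached to the groups. After relabeling,*
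$$\mathbb E\max_iW_1(\widehat H_i,H_i^*)\le C\Big[r_m+\Big(\frac1m\sum_j\mathbb EW_1(\widehat G_j,G_j)\Big)^{1/(d+1)}\Big].$$
*If $\mathcal D$ is supported on $\mathcal O_k(\Theta)$, $k_j\ge k$, and group $j$ consists of $n$ independent observations from $G_j$, then*
$$\mathbb E\max_iW_1(\widehat H_i,H_i^*)\le C\big[r_m+n^{-1/(2d+2)}\big].$$
*Here $C$ also depends on $s$, $\pi_{\min}$ and the balls $U_i$.*

**Remark.** (i) Theorem 4.1 covers approximate minimizers. Capping the number of atoms of the global mean, or stopping an algorithm early, enters only through the resulting optimization error.

(ii) The exponent $1/(2d-1)$ is about half the exponent $1/d$ for learning a measure from its own samples. The lower bound explains the difference: a two-atom group reveals only the mass of a half-space whose offset is hidden. The problem is thus related to tomography (Johnstone and Silverman, 1990).

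## 5. Discussion

Under Definition 3.1, the global means of discrete local measures are unique and stable. For $d\ge5$ the ordinary empirical barycenter estimates them with the minimax exponent.

Several questions remain. First, our upper and lower rates do not match for $d=2,3,4$, and we do not claim that the dependence on $n$ is optimal. Second, the exponents are free of $k$, but the constants are not. Third, Definition 3.1 excludes weight densities that vanish at the boundary of the simplex. Finally, Theorem 4.3 concerns global minimizers and separated clusters. Overlapping clusters would need an additional condition that identifies the optimal partition.

## Appendix A

This appendix collects two background results. We claim no novelty for either.

**Lemma A.1** (Carlier, Delalande and Mérigot, 2024, Proposition 1.1 and Remark 1.2). *Let $H^*$ be a barycenter of $\mathcal D$. There is a measurable family of convex 1-Lipschitz functions $\psi_G$ on $\mathbb R^d$ such that, for $\mathcal D$-almost every $G$ and all $H\in\mathcal P(\Theta)$,*
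$$W_2^2(H,G)-W_2^2(H^*,G)\ge\int(\|x\|^2-2\psi_G)\,d(H-H^*).$$
*Moreover $2\mathbb E\psi_G(x)\le\|x\|^2$ everywhere, with equality on $\operatorname{supp}H^*$.*

Our $\psi_G$ are the double conjugates of the potentials in that reference. The last inequality extends from $\Theta$ to $\mathbb R^d$ by the Lipschitz bound, since $1+2(\|x\|-1)\le\|x\|^2$.

**Prices.** Fix distinct atoms $a_1,\dots,a_k\in\Theta$. Put $c_i(x)=-\langle x,a_i\rangle$ and
$$T_H(p)=\max_{v\in\mathbb R^k}\Big\{\int\min_i(c_i+v_i)\,dH-\langle p,v\rangle\Big\}.$$
This is the optimal cost of transporting $H$ to $G=\sum p_i\delta_{a_i}$ with costs $c_i$, so
$$W_2^2(H,G)=\int\|x\|^2dH+\sum_ip_i\|a_i\|^2+2T_H(p).\tag{3}$$
The function $T$ is jointly convex in $(H,p)$ and 1-Lipschitz in $H$ for $W_1$. If $v$ is a maximizer, optimal plans send $x$ only to minimizers of $c_i(x)+v_i$.

Let $D_H(p)$ be the derivative of $T_H$ in the direction $e_1-e_2$. It exists almost everywhere, equals $v_2-v_1$ there, and lies in $[-2,2]$.

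**Lemma A.2.** *Let $p$ be uniform on $\Delta_k$ and let $X_1,X_2,\dots$ be i.i.d. from $H$. Let $L_i$ be the least cost of a bijective matching of $X_1,\dots,X_{k-1}$ with the atoms other than $a_i$. Then:*

*(a) $D_H(p)$ has the law of $L_2-L_1$;*

*(b) $\mathbb ET_H(p)=k^{-1}\mathbb E\min_\sigma\sum_{i=1}^kc_{\sigma(i)}(X_i)$, where $\sigma$ ranges over permutations.*

Part (b) is the identity of Xu (2026). We give a proof because we also need (a). The bijection in the proof goes back to Bernstein and Zelevinsky (1993); see also Loho and Smith (2020). The partition defined by the $L_i$ appears in Ndiaye (2025).

*Proof.* Suppose first that $H$ has a density.

Give each of $X_1,\dots,X_{k-1}$ supply $1$ and each atom demand $(k-1)/k$. By Birkhoff's theorem, every feasible plan is an average of matchings that omit one atom, each atom being omitted with probability $1/k$. So the average of the $k$ matchings defining the $L_i$ is optimal.

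By complementary slackness, there are prices $v$ such that all these matchings send each point to a minimizer of $c_i+v_i$. Summing costs shows that $L_i-v_i$ is independent of $i$, so we may take $v=L$. Each of the $k-1$ points has at least two minimizers, because every atom is omitted by one matching.

Now take $n+k-1$ sample points. For a subset $S$ of size $k-1$, form the prices $L(S)$. Almost surely each point outside $S$ has a unique minimizer. Let $n_j(S)$ count those whose minimizer is $j$.

For each $i$, we can assign all the points to minimizers so that atom $j$ receives $n_j(S)+1-\mathbf 1_{j=i}$ points. This assignment is optimal for those loads, and its cost is $L_i(S)$ plus a term independent of $i$. Thus the counts determine $L(S)$ up to an additive constant. They therefore determine $S$, which is the set of points with several minimizers.

There are $\binom{n+k-1}{k-1}$ subsets and equally many count vectors, so each count vector occurs exactly once. By exchangeability, the count vector of $S=\{1,\dots,k-1\}$ is uniform. Conditionally on $X_1,\dots,X_{k-1}$, it is multinomial with probabilities
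$$\widehat p_j=H\{x:\ j\text{ minimizes }c_j(x)+L_j\}.$$
As $n$ varies, this identifies all moments of $\widehat p$ with those of the uniform law on $\Delta_k$. The prices $L$ are optimal at $\widehat p$, which proves (a).

The optimal matching of $X_1,\dots,X_k$ is almost surely unique, and sends $X_k$ to the minimizer of $c_i+L_i$. The conditional expected cost of $X_k$ is therefore $T_H(\widehat p)$. Exchangeability gives (b).

For general $H$, approximate in $W_1$ by measures with densities. Matching costs are continuous in the points. The convex functions $T_H$ converge uniformly, so their derivatives converge almost everywhere. ∎

## Appendix B

This appendix proves the inequality in Theorem 3.1. Its optimality is proved in Appendix D. Write $\delta=H-H'$.

Fix the atoms and $q=(p_3,\dots,p_k)$, and let $w=p_1+p_2$. For $u\in[0,w]$ define
$$\phi_H(u)=T_H(u,w-u,q),\qquad V_H(y)=\operatorname{Leb}\{u\in(0,w):\phi_H'(u)\le y\}.$$
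Put
$$Z(y)=\big(\min\{p_1-V_H(y)\wedge V_{H'}(y),\ V_H(y)\vee V_{H'}(y)-p_1\}\big)_+,$$
$$\mathcal E(H,H')=\int_{U^k}\int\int_{-2}^2(V_H-V_{H'})^2\,dy\,dq\,da.$$
When $k=2$ there is no integral in $q$. As a function of $p_1$, $Z$ is a tent, so for $b\ge0$,
$$\int_0^w(Z-b)_+\,dp_1=\tfrac14\big(|V_H-V_{H'}|-2b\big)_+^2.\tag{4}$$

**Lemma B.1.** *For $G=\sum p_i\delta_{a_i}$, we have $J_G(H,H')\ge\int_{-2}^2Z\,dy$. Consequently $J_{\mathcal D}\ge c\,\mathcal E$ for regular $\mathcal D$.*

*Proof.* We have
$$\phi_H(u)=\phi_H(0)-2u+\int_{-2}^2(u-V_H(y))_+\,dy.$$
Complete $y\mapsto(V_H(y),V_{H'}(y))$ to a continuous monotone path from $(0,0)$ to $(w,w)$. Choose $(u,u')$ on it with $u+u'=2p_1$. Then $u-V_H(y)$ and $u'-V_{H'}(y)$ never have opposite signs.

Joint convexity gives $\phi_{(H+H')/2}(p_1)\le\frac12(\phi_H(u)+\phi_{H'}(u'))$. By (3),
$$J_G\ge\int_{-2}^2\big[(p_1-V_H)_++(p_1-V_{H'})_+-(2p_1-V_H-V_{H'})_+\big]dy.$$
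The integrand equals $Z$. The second claim follows from (4) with $b=0$. ∎

For $x=(x_1,\dots,x_{k-1})$ and given $a_3,\dots,a_k$, let $N(a)$ be the largest sum of inner products in a matching of $x$ with $(a,a_3,\dots,a_k)$. Then
$$N(a)=\max_i\ell_i(a),\qquad\ell_i(a)=\langle x_i,a\rangle+b_i,$$
where $b_i$ is the optimal value for matching the points other than $x_i$ with $a_3,\dots,a_k$. We call the closed sets $\{N=\ell_i\}$ the cells of $N$.

By Lemma A.2(a), $D_H(p)$ has the law of $N(a_2)-N(a_1)$ with $x\sim H^{\otimes(k-1)}$. Let $\Gamma_H(a_1,\dots,a_k;\tau)$ be its characteristic function, and put
$$\Lambda(\tau)^2=\int_{U^k}|\Gamma_H-\Gamma_{H'}|^2\,da.$$
The distribution function of $D_H(p)$ is $(k-1)!\int V_H\,dq$. Plancherel's identity and the Cauchy–Schwarz inequality give
$$\int_0^\infty\Lambda(\tau)^2\,\frac{d\tau}{\tau^2}\le C\,\mathcal E(H,H').\tag{5}$$

**Lemma B.2.** *Let the $x_i$ be distinct, and let $A=(a,a_3,\dots,a_k)$ have a bounded density on $\Theta^{k-1}$. The probability that the closed ball $B(a,5\eta)$ meets at least three cells is at most $C\eta^2$. The constant depends on the density bound, but not on $x$.*

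*Proof.* For a permutation $\sigma$, let $x^\sigma$ be the permuted vector, so that $N(a)=\max_\sigma\langle x^\sigma,A\rangle$. The cones of vectors $A$ for which a given $\sigma$ is optimal are convex and congruent, and they tile the space. Each occupies a fraction $1/(k-1)!$ of the unit ball, so each contains a ball $B(A_\sigma,c)$ with $\|A_\sigma\|\le1$. Hence
$$\langle x^\sigma-x^{\sigma'},A_\sigma\rangle\ge c\|x^\sigma-x^{\sigma'}\|\quad\text{for all }\sigma'.$$
It follows that in any triangle with vertices among the $x^\sigma$, the largest angle lies in $[\pi/3,\pi-c']$.

Write $\ell_i(a)=\langle x^{\sigma_i},A\rangle$, where $\sigma_i$ places $x_i$ first. If $B(a,5\eta)$ meets cells $i$ and $j$, then $\ell_i-\ell_j$ vanishes somewhere in it. Therefore
$$|\langle x^{\sigma_i}-x^{\sigma_j},A\rangle|\le5\eta\|x_i-x_j\|\le5\eta\|x^{\sigma_i}-x^{\sigma_j}\|.$$
If the ball meets three cells, $A$ thus lies in two slabs of width $10\eta$ whose normals make an angle in $[\pi/3,\pi-c']$. This has probability $O(\eta^2)$. Sum over triples of permutations. ∎

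The next lemma is the central estimate.

**Lemma B.3.** *There is $\eta_0\in(0,1]$ with the following property. Let $r\ge1$. Let $f$ be real, with $\|f\|_\infty+\|f\|_2\le1$ and Fourier transform supported in $B(0,r)$. If $\mathcal E(H,H')\le\varepsilon^{d+1}$ and $0<\eta\le\eta_0$, then*
$$\Big|\int f\,d\delta\Big|\le C\Big(\frac{r\varepsilon}\eta\Big)^{(d+1)/2}+Cr\eta\,W_1(H,H').$$

*Proof.* By (5), some $\tau\in[r/\eta,2r/\eta]$ satisfies $\Lambda(\tau)^2\le C\tau\varepsilon^{d+1}$. Changing $\eta$ by a factor of at most two, we may assume $\tau=r/\eta$.

Fix a smooth probability density $\nu$ supported in the interior of $U$. Choose $\eta_0$ so that the $\eta_0$-neighborhood of its support lies in $U$. Fix a smooth radial $\chi$, positive on the open unit ball and zero elsewhere, with $\int\chi^2=1$.

*Step 1: a statistic that reads off slopes.* The Fourier transform of $(2\pi)^{-d}|\widehat\chi|^2$ is $\chi*\chi$, which is positive on a neighborhood of the closed unit ball. So convolving $f$ with a rescaled fixed Schwartz function gives a real $g$ with $\|g\|_\infty+\|g\|_2\le C$ and
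$$f(x)=(2\pi)^{-d}\int g(x+\xi/r)\,|\widehat\chi(\xi)|^2d\xi.$$
In particular $\|\nabla f\|_\infty\le Cr$. Define $w_a(z)=\chi(z)e^{\mathrm i\tau N(a+\eta z)}$ and
$$\Phi(a)=(2\pi)^{-d}\int g(\xi/r)|\widehat{w_a}(\xi)|^2d\xi,\qquad\Phi_0(a)=\int\chi^2(z)f\big(\nabla N(a+\eta z)\big)\,dz.$$
If the window $B(a,\eta)$ lies in cell $i$, both quantities equal $f(x_i)$.

Let $a\sim\nu$. Independently, let $a_3,\dots,a_k$ be i.i.d. with the law of $a+\eta z$, where $z$ has density $\chi^2$. Put $\mathsf h(x)=\mathbb E\Phi(a)$ and $R=\Phi-\Phi_0$.

For distinct $x_i$, exchangeability of $(a+\eta z,a_3,\dots,a_k)$ shows that $\nabla N(a+\eta z)$ is uniform on $\{x_1,\dots,x_{k-1}\}$. Hence
$$\mathsf e(x):=\mathsf h(x)-\frac1{k-1}\sum_if(x_i)=\mathbb ER(a).\tag{6}$$

*Step 2: the statistic is controlled by prices.* Let $K$ have Fourier transform $g(\cdot/r)$, so that $\|K\|_2\le Cr^{d/2}$. Then
$$\Phi(a)=\iint K(z-z')\chi(z)\chi(z')e^{\mathrm i\tau[N(a+\eta z')-N(a+\eta z)]}\,dz\,dz'.$$
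Averaging over $x\sim H^{\otimes(k-1)}$ replaces the exponential by $\Gamma_H(a+\eta z,a+\eta z',a_3,\dots,a_k;\tau)$. For fixed $z$, the map $(a,z')\mapsto(a+\eta z,a+\eta z')$ has Jacobian $\eta^d$. By Cauchy–Schwarz,
$$\Big|\int\mathsf h\,d\big(H^{\otimes(k-1)}-H'^{\otimes(k-1)}\big)\Big|\le Cr^{d/2}\eta^{-d/2}\Lambda(\tau)\le C(\tau\varepsilon)^{(d+1)/2}.\tag{7}$$
By (6) and (7), it remains to show that $\mathsf e$ is $Cr\eta$-Lipschitz on $\Theta^{k-1}$.

*Step 3: a pointwise bound.* With $\sigma_i=\ell_i(a)/\eta$, the phase of $w_a$ is $r\max_i(\langle x_i,z\rangle+\sigma_i)$. Thus $R(a)$ is a function of $(x,\sigma)$, unchanged when a constant is added to all $\sigma_i$.

This function is $Cr$-Lipschitz. For $\Phi$, this follows from the form of the phase and $\|g\|_\infty\le C$. For $\Phi_0$, consider a perturbation of size $t$. The maximizing index can change from $i$ to $j$ only on a slab, whose part in the unit ball has volume at most $C\min\{1,t/\|x_i-x_j\|\}$. There the value of $f$ changes by at most $Cr(\|x_i-x_j\|+t)$. Elsewhere it changes by at most $Crt$.

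Move $x$ at unit speed along a segment on which its entries remain distinct, and use a dot for the derivative. Such segments are dense because $d\ge2$, and $\mathsf e$ is continuous, so they suffice. The affine functions $\dot\ell_i$ have bounded coefficients. Therefore $|\dot R(a)|\le Cr/\eta$ almost everywhere.

*Step 4: cancellation across faces.* Fix $a_3,\dots,a_k$ and a time at which all $b_i$ are differentiable. Let $\Omega$ be the set of $a$ for which $B(a,5\eta)$ meets at least three cells.

For $i<j$, put $\Delta=\|x_i-x_j\|$ and $\mathbf n=(x_i-x_j)/\Delta$. Consider the points $y$ common to cells $i$ and $j$ for which $B(y,3\eta)$ meets no other cell. Let $S_{ij}$ be the union of the segments $\{y+\eta s\mathbf n:|s|\le1\}$ over these $y$.

The closed window of a point of $S_{ij}$ meets exactly cells $i$ and $j$, so the sets $S_{ij}$ are disjoint. Conversely, suppose $a\notin\Omega$ and its closed window meets cells $i$ and $j$. Projecting $a$ onto $\{\ell_i=\ell_j\}$ shows that $a\in S_{ij}$. Hence $\dot R=0$ outside $\Omega\cup\bigcup S_{ij}$.

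For $a\in S_{ij}$ and nearby times, only two affine pieces matter, and
$$R(a)=\varrho(\sigma;x_i,x_j),\qquad\sigma=(\ell_i-\ell_j)(a)/\eta.$$
The function $\varrho$ is $C^1$ when $x_i\ne x_j$, is $Cr$-Lipschitz, and vanishes for $|\sigma|\ge\Delta$. Thus
$$\dot R(a)=\eta^{-1}(\dot\ell_i-\dot\ell_j)(a)\,\partial_\sigma\varrho+O(r).$$

On each normal segment we have $\sigma=\Delta s$ and $\int_{-1}^1\partial_\sigma\varrho(\Delta s)\,ds=0$. The factor $(\dot\ell_i-\dot\ell_j)\nu$ varies by $O(\eta)$ along the segment, whose length is $2\eta$. So the integral of $\dot R\,\nu$ over the segment is $O(r\eta)$.

Only a bounded set of $y$ contributes. Integrating over $y$, and using Step 3 on the remaining part of $\Omega$, gives
$$\Big|\int\dot R\,d\nu\Big|\le Cr\eta+C\frac r\eta\,\nu(\Omega).$$
Lemma B.2 gives $\mathbb E\nu(\Omega)\le C\eta^2$. Taking expectations and integrating in time proves the Lipschitz bound. ∎

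**Proposition B.4.** *Let $\mathcal E(H,H')\le\varepsilon^{d+1}$ and $\beta=\min\{3/2,\,2(d+1)/(d+3)\}$. Then $W_1(H,H')\le C\varepsilon$. Moreover, if $0<h\le1$ and $\|\partial^\alpha f\|_\infty\le h^{-|\alpha|}$ for all $|\alpha|\le2$, then*
$$\Big|\int f\,d\delta\Big|\le C(\varepsilon/h)^\beta.\tag{8}$$

*Proof.* We may assume $0<\varepsilon\le1$. Only values on $\Theta$ matter, so at the cost of a constant we may take all test functions supported in $B(0,2)$. Let $f=\sum_{j\ge0}f_j$ be a Littlewood–Paley decomposition, with $\widehat f_j$ supported in $B(0,2^j)$.

If $f$ is 1-Lipschitz with $f(0)=0$, then $\|f_j\|_\infty+\|f_j\|_2\le C2^{-j}$. The terms with $2^j\varepsilon>1$ contribute $O(\varepsilon)$. To the others apply Lemma B.3 with $\eta=\eta_1(2^j\varepsilon)^{1/4}$, where $\eta_1\le\eta_0$. Taking the supremum over $f$,
$$W_1\le C\varepsilon+C_{\eta_1}\sum_{2^j\varepsilon\le1}2^{-j}(2^j\varepsilon)^{3(d+1)/8}+C\eta_1W_1.$$
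The sum is $O(\varepsilon)$ because $3(d+1)/8>1$. A small constant $\eta_1$ lets us absorb the last term, which proves the first claim.

Now insert $W_1\le C\varepsilon$ into Lemma B.3 and take $\eta=\eta_0(r\varepsilon)^{(d-1)/(d+3)}$. For $r\varepsilon\le1$, its bound becomes $C(r\varepsilon)^{2(d+1)/(d+3)}\le C(r\varepsilon)^\beta$. The bound $C(r\varepsilon)^\beta$ is trivial when $r\varepsilon>1$.

For $f$ as in (8), we have $\|f_j\|_\infty+\|f_j\|_2\le C\min\{1,(2^jh)^{-2}\}$. Summing over $j$ proves (8), since $0<\beta<2$. ∎

**PROOF OF THE INEQUALITY IN THEOREM 3.1.** Lemma B.1 and Proposition B.4 give $J_{\mathcal D}\ge c\mathcal E\ge cW_1^{d+1}$. ∎

## Appendix C

This appendix proves the upper rates. We first show that the sample inherits the convexity of the population. The argument uses a different net at each level, in the spirit of Srebro, Sridharan and Tewari (2010).

**Lemma C.1.** *For regular $\mathcal D$, with probability at least $1-1/m$, all $H,H'$ satisfy*
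$$\frac1m\sum_jJ_{G_j}(H,H')\ge c\,\mathcal E(H,H')-C\Big(\frac{\log m}m\Big)^{2/3}.$$

*Proof.* Let $\mathcal C$ be the class of unions of at most $k$ polyhedra, each defined by at most $k$ linear inequalities. It has finite VC dimension. We first claim that
$$\sup_y|V_H(y)-V_{H^\circ}(y)|\le\gamma:=\sup_{E\in\mathcal C}|H(E)-H^\circ(E)|.\tag{9}$$

Take $u^\circ>u+\gamma$ in $(0,w)$. Let $v$ be optimal prices for $H$ at $p=(u,w-u,q)$, and $v^\circ$ optimal prices for $H^\circ$ at $p^\circ=(u^\circ,w-u^\circ,q)$. Suppose $v_2^\circ-v_1^\circ<v_2-v_1$. Then
$$I=\{i:v_i^\circ-v_i\ge v_1^\circ-v_1\}$$
contains $1$ but not $2$.

Let $E\in\mathcal C$ be the set on which some index of $I$ minimizes $c_i+v_i^\circ$. On $E$, every minimizer of $c_i+v_i$ belongs to $I$. Hence
$$p^\circ(I)\le H^\circ(E)\le H(E)+\gamma\le p(I)+\gamma,$$
which contradicts $u^\circ-u>\gamma$. So $\phi_{H^\circ}'(u^\circ)\ge\phi_H'(u)$ at points of differentiability, and thus $V_{H^\circ}\le V_H+\gamma$. Symmetry gives (9).

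Write $\mathcal D=\kappa\mathcal D_{k,U}+(1-\kappa)\mathcal D'$, and generate the sample together with its component labels and ordered atoms. Set $Z=0$ for draws from $\mathcal D'$. Let $\mathbb E_m$ denote the sample average. Define
$$\rho_b(z)=\min\{(z-b)_+,b\},\qquad Y_b(H,H')=\int_{-2}^2\rho_b(Z)\,dy\in[0,4b].$$
We use the levels $b=2^ib_0\le1$, where $b_0=(\log m/m)^{1/3}$.

By the VC theorem, each $H$ has an approximation $H^\circ$, uniform on $O(b^{-2})$ points, with $\gamma\le b/2$. By (9), replacing both measures by these approximations changes $Z$ by at most $b/2$. Therefore
$$\tfrac14Y_{4b}(H,H')\le Y_b(H^\circ,H'^\circ)\le4Y_{b/4}(H,H').\tag{10}$$

Round the points to a fixed $m^{-4}$-net of $\Theta$. This changes $\phi$, and hence its convex conjugate, uniformly by at most $m^{-4}$. The conjugate has derivative $V\in[0,1]$. Difference quotients with step $m^{-2}$ then show that $V$ changes by $O(m^{-2})$ in $L^1([-2,2])$. So $Y_b$ changes by $O(m^{-2})$.

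There are at most $\exp(Cb^{-2}\log m)$ rounded pairs. By the multiplicative Chernoff bound, with probability at least $1-1/m$, all of them satisfy, at every level,
$$\mathbb E_mY_b\ge\tfrac12\mathbb EY_b-\frac{C\log m}{bm}.$$
Combining this with (10) and summing over the levels yields
$$4\,\mathbb E_m\int Z\,dy\ge\frac18\,\mathbb E\int(Z-4b_0)_+dy-\frac{C\log m}{b_0m}.$$
By (4), the expectation on the right is at least $c\mathcal E-Cb_0^2$. Lemma B.1 completes the proof. ∎

Next we bound the sampling noise. Near the support of the barycenter, it has size $h^{3/2}m^{-1/2}$ at scale $h$, up to logarithms.

**Lemma C.2.** *Let $\xi=m^{-1}\sum_j\psi_{G_j}-\mathbb E\psi_G$, with $\psi_G$ from Lemma A.1. With probability at least $1-1/m$, every $H$ satisfies*
$$\Big|\int\xi\,d(H-H^*)\Big|\le C\frac{\log^2m}{\sqrt m}\,\varepsilon^\beta+\frac Cm,\qquad\varepsilon=\mathcal E(H,H^*)^{1/(d+1)}.$$

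*Proof.* Let $S=\operatorname{supp}H^*$ and $x_0\in S$. Subtract from $\psi_G$ a supporting affine function at $x_0$. The remainder at $y$ lies between zero and
$$\psi_G(y)+\psi_G(2x_0-y)-2\psi_G(x_0).$$
This quantity is at most $2\|y-x_0\|$. By Lemma A.1, its mean is at most $\|y-x_0\|^2$.

Let $\mu$ be a signed measure on $B(x_0,5h)$, of total variation $O(1)$, that annihilates affine functions. Then $\int\psi_G\,d\mu$ is bounded by $Ch$ and has second moment at most $Ch^3$. For $h\ge1/m$, Bernstein's inequality gives
$$\Big|\int\xi\,d\mu\Big|\le Ch^{3/2}m^{-1/2}\log m,\tag{11}$$
outside an event of probability at most any prescribed power of $1/m$.

Let $h_j=2^{-j}$ for $0\le j\le j_*$, where $h_{j_*}\in[1/m,2/m)$. Let $\xi_j$ be the convolution of $\xi$ with an even smooth mollifier of radius $h_j$. For $x$ within distance $4h_j$ of $S$, the quantities
$$(\xi-\xi_j)(x),\qquad h_j^{|\alpha|}\partial^\alpha(\xi_{j+1}-\xi_j)(x)\quad(|\alpha|\le2)$$
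have the form in (11), and they are $C$-Lipschitz in $x$. A union bound over $m^{-2}$-nets bounds all of them by $e_j=Ch_j^{3/2}m^{-1/2}\log m$. Likewise, Hoeffding's inequality bounds the $C^2$ norm of $\xi_0-\xi_0(0)$ on $B(0,2)$ by $e_0$.

Choose smooth cutoffs $\zeta_j$ with values in $[0,1]$, equal to one within distance $h_j$ of $S$ and zero beyond $2h_j$, with $|\partial^\alpha\zeta_j|\le Ch_j^{-|\alpha|}$. Set $\zeta_{-1}=1$. Summation by parts gives
$$\xi=\xi_0+\sum_{j=0}^{j_*-1}\zeta_j(\xi_{j+1}-\xi_j)+\sum_{j=0}^{j_*}(\zeta_{j-1}-\zeta_j)(\xi-\xi_j)+\zeta_{j_*}(\xi-\xi_{j_*}).$$
The last term is $O(1/m)$. The first term and the terms of the first sum are covered by (8).

In the second sum, $\zeta_{j-1}-\zeta_j$ is nonnegative and vanishes on $S$. So the integral of its $j$th term against $H-H^*$ is bounded in absolute value by
$$e_j\int(\zeta_{j-1}-\zeta_j)\,d(H-H^*),$$
and (8) applies again. The total is at most $C\sum_je_j(\varepsilon/h_j)^\beta+C/m$. Since $\beta\le3/2$, this proves the lemma. ∎

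**PROOF OF THEOREM 4.1.** Let $\gamma=F_m(H)-\min F_m$. Using $F_m((H+H^*)/2)\ge F_m(H)-\gamma$ and then Lemma A.1,
$$\frac1m\sum_jJ_{G_j}(H,H^*)\le\frac{F_m(H^*)-F_m(H)}2+\gamma\le\int\xi\,d(H-H^*)+\gamma.$$
With $\varepsilon^{d+1}=\mathcal E(H,H^*)$, Lemmas C.1 and C.2 give
$$\varepsilon^{d+1}\le C\Big[\frac{\log^2m}{\sqrt m}\varepsilon^\beta+\Big(\frac{\log m}m\Big)^{2/3}+\gamma\Big].$$
Hence
$$\varepsilon\le C\Big[\Big(\frac{\log^4m}m\Big)^{1/(2d+2-2\beta)}+\Big(\frac{\log m}m\Big)^{2/(3d+3)}+\gamma^{1/(d+1)}\Big].$$
For $d\ge5$ we have $2d+2-2\beta=2d-1$. For $d\le4$ it equals $2(d+1)^2/(d+3)$, which is at most $3(d+1)/2$. In both cases the first two terms are $O(r_m)$. Finally, $W_1(H,H^*)\le C\varepsilon$ by Proposition B.4. ∎

**PROOF OF THEOREM 4.3.** Put
$$R_m(\boldsymbol H)=\frac1m\sum_j\min_iW_2^2(G_j,H_i),\qquad\gamma=R_m(\widehat{\boldsymbol H})-\min R_m.$$
We show that the error is at most $C(r_m+\gamma^{1/(d+1)})$ with probability $1-O(1/m)$. This is trivial if $\gamma>s^2$. Otherwise $R_m(\widehat{\boldsymbol H})\le2s^2$, because $\min R_m\le s^2$.

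Outside an event of exponentially small probability, every component contributes at least $m\pi_{\min}/2$ groups. Each component then has a group within $2s/\sqrt{\pi_{\min}}$ of some center. That center is within $3s/\sqrt{\pi_{\min}}$ of the component's entire support.

By separation, these $M$ centers are distinct, and every group is closest to the center of its own component. So each center minimizes the empirical objective of its component to within $2\gamma/\pi_{\min}$. Theorem 4.1, applied conditionally on the labels, gives the claimed bound.

It remains to bound $\mathbb E\gamma$ and apply Jensen's inequality. The centers in (2) are optimal for the $\widehat G_j$, so (1) gives $\gamma\le8m^{-1}\sum_jW_1(\widehat G_j,G_j)$. This proves the first statement.

For the second, $P^j$ is feasible as a local measure. Put $t_j=\min_iW_2(P^j,H_i)$. After minimization over its local measure, the $j$th term of (2) is at most $t_j^2/m$. By the triangle inequality it is at least $t_j^2/(m+1)$. Therefore
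$$\gamma\le\frac4m+\frac8m\sum_jW_1(P^j,G_j),$$
and $\mathbb EW_1(P^j,G_j)\le\sqrt{k/n}$. ∎

## Appendix D

This appendix proves the two lower bounds. Here constants do not depend on $\kappa$ or on the parameter $\lambda$ below. Write $F_0=F_{\mathcal D_{k,U}}$.

**A family of perturbations.** Let $R=1/(8d)$. Let $H_\circ$ have a smooth density $\rho$, supported in $B(0,R)$ and bounded below on $B(0,R/2)$. Fix a nonzero smooth function $b$ with integral zero, supported in the unit ball. For small $h$, choose $L\asymp h^{-d}$ disjoint balls $B(x_l,h)$ in $B(0,R/4)$.

For $\omega\in\{-1,1\}^L$, let $H_\omega$ have density
$$\rho(x)+\lambda\sum_l\omega_l\,b\Big(\frac{x-x_l}h\Big).$$
The constant $\lambda$ is small enough that this density lies between $\rho/2$ and $3\rho/2$. Testing against $h\sum_l(\omega_l-\omega_l')b((x-x_l)/h)$ gives
$$W_1(H_\omega,H_{\omega'})\ge c\lambda h^{d+1}\,\#\{l:\omega_l\ne\omega_l'\}.\tag{12}$$

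For uniformly random $\omega$, we claim that
$$\mathbb E_\omega F_0(H_\omega)-F_0(H_\circ)\le Ch^{d+1}.\tag{13}$$
By Lemma A.2(b), $F_0(H)$ is the integral of a fixed Lipschitz function against $H^{\otimes k}$. Record which small ball, if any, contains each of the $k$ points. These labels have the same law under all the measures considered.

Given labels with no repeated ball, the law of the points averaged over $\omega$ is their law under $H_\circ$. A ball is repeated with probability $O(h^d)$, and in that case the points can be coupled within distance $2h$. This proves (13).

**PROOF OF OPTIMALITY IN THEOREM 3.1.** The midpoint of $H_\omega$ and $H_{-\omega}$ is $H_\circ$. By (13), some $\omega$ has $J_{\mathcal D_{k,U}}(H_\omega,H_{-\omega})\le Ch^{d+1}$. By (12), $W_1(H_\omega,H_{-\omega})\ge c\lambda h$. Let $h\to0$. ∎

**PROOF OF THEOREM 4.2.** We build regular laws that are hard to distinguish and whose barycenters are close to the $H_\omega$.

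*Step 1: the laws.* By Lemma A.2(b), the first variation of $F_0$ at $H_\circ$ is $\varphi_0=\|x\|^2-2\Psi$, where
$$\Psi(x)=\mathbb E\max_\sigma\sum_{i=1}^k\langle X_i,a_{\sigma(i)}\rangle,\qquad X_1=x,\quad X_2,\dots,X_k\ \text{i.i.d. from }H_\circ.$$
Subtracting $x$ from all the $X_i$ produces a linear term and moves the remaining dependence on $x$ into the smooth density $\rho$. So $\Psi$ is smooth.

Apply a cutoff and Fourier inversion in polar coordinates. This gives $\Psi(x)=\mathbb E_\theta\Psi_\theta(\langle\theta,x\rangle)$ on $\Theta$, where $\theta$ is uniform on the sphere and each derivative of $\Psi_\theta$ is bounded uniformly in $\theta$.

For $|t|\le R$, put $w(\theta,t)=d-\kappa\Psi_\theta''(t)$. For small $\kappa$, this lies in $[d/2,2d]$ and is 1-Lipschitz in $t$. Let $\bar w=\mathbb E_\theta\int_{-R}^Rw\,dt\in[1/8,1/2]$, and draw $(\theta,t)$ with density $w/\bar w$. Define
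$$\psi_{\theta,t}(x)=\frac{\bar w}{2(1-\kappa)}|\langle\theta,x\rangle-t|+\langle z_0,x\rangle,\qquad\varphi_1=\|x\|^2-2\mathbb E\psi_{\theta,t}.$$

The function $s\mapsto\kappa\Psi_\theta(s)+\frac12\int_{-R}^R|s-t|w(\theta,t)\,dt$ has second derivative $d$ on $(-R,R)$, and at most $d$ elsewhere. Since $d\,\mathbb E_\theta\langle\theta,x\rangle^2=\|x\|^2$, we can choose $z_0=O(\kappa)$ to cancel the linear term, so that
$$\kappa\varphi_0+(1-\kappa)\varphi_1\ \text{ attains its minimum over }\Theta\text{ at every point of }B(0,R).\tag{14}$$

Let $\mathcal Q_\omega$ be the law of $(\nabla\psi_{\theta,t})_\#H_\omega$. For small $\kappa$, this is a measure on two points of $\Theta$. Put
$$\mathcal D_\omega=\kappa\mathcal D_{k,U}+(1-\kappa)\mathcal Q_\omega.$$
This law is regular and supported on $\mathcal O_k(\Theta)$. Denote its barycenter by $H_\omega^*$. Define $\mathcal Q_\circ$ and $\mathcal D_\circ$ in the same way from $H_\circ$.

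*Step 2: the barycenters.* Set
$$B_0(\omega)=F_0(H_\omega)-F_0(H_\circ)-\int\varphi_0\,d(H_\omega-H_\circ),$$
$$B_1(H)=F_{\mathcal Q_\omega}(H)-F_{\mathcal Q_\omega}(H_\omega)-\int\varphi_1\,d(H-H_\omega).$$
Both are nonnegative, by convexity and Kantorovich duality respectively. In particular $B_1(H)\ge2J_{\mathcal Q_\omega}(H,H_\omega)$. Convexity of $F_0$ and (14) give
$$0\ge F_{\mathcal D_\omega}(H_\omega^*)-F_{\mathcal D_\omega}(H_\omega)\ge(1-\kappa)B_1(H_\omega^*)-\kappa B_0(\omega).$$

Under $\mathcal Q_\omega$, one weight equals $A_\omega(t)=H_\omega\{\langle\theta,x\rangle\le t\}$. This is a $C$-Lipschitz map of $[-R,R]$ onto $[0,1]$, so the direction and the weight have a joint density bounded below.

For a two-atom measure, $J_G$ is unchanged by a common translation of the atoms and scales linearly with their separation. Thus $J_{\mathcal Q_\omega}\ge cJ_{\mathcal D_{2,\Theta}}$, and Theorem 3.1 gives
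$$W_1(H_\omega^*,H_\omega)^{d+1}\le C\kappa B_0(\omega).$$
By (13) and Markov's inequality, with probability at least $3/4$ over $\omega$,
$$W_1(H_\omega^*,H_\omega)\le C\kappa^{1/(d+1)}h.\tag{15}$$

*Step 3: the information in the sample.* Fix $\theta$. The functions $A_\omega$ and $A_\circ$ agree outside $(-R/4,R/4)$. On that interval their derivatives are bounded above and below.

Define $S=A_\circ^{-1}\circ A_\omega$ on the interval, and $S(t)=t$ elsewhere. Replacing $t$ by $S(t)$ turns $\mathcal Q_\circ$ into $\mathcal Q_\omega$. The derivative $S'$ is bounded above and below, and
$$|S(t)-t|+|S'(t)-1|\le C\big(|A_\omega-A_\circ|+|A_\omega'-A_\circ'|\big)(t).$$
The likelihood ratio at $S(t)$ is $w(\theta,t)/[S'(t)\,w(\theta,S(t))]$. Bound the Kullback–Leibler divergence by the $\chi^2$ divergence and use Poincaré's inequality to get
$$\mathrm{KL}(\mathcal D_\omega\|\mathcal D_\circ)\le\mathrm{KL}(\mathcal Q_\omega\|\mathcal Q_\circ)\le C\,\mathbb E_\theta\int|A_\omega'-A_\circ'|^2dt.$$

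Each bump contributes to $A_\omega'-A_\circ'$ a function of size $O(\lambda h^{d-1})$ on an interval of length $2h$. Cross terms vanish on averaging over $\omega$. So the mutual information between $\omega$ and the $m$ observations is at most $Cm\lambda^2Lh^{2d-1}$. With $h=m^{-1/(2d-1)}$, this is $C\lambda^2L$.

*Step 4: conclusion.* A Hamming ball of radius $L/4$ has probability at most $e^{-L/8}$. Fix $\lambda$ small and take $m$ large. By Fano's inequality, every estimate of $\omega$ then makes more than $L/4$ errors with probability at least $3/4$.

Apply this to the index of an $H_{\omega'}$ nearest to $\widehat H$. By (12), $W_1(\widehat H,H_\omega)\ge c\lambda h$ with probability at least $3/4$.

Finally, choose $\kappa_0$ so that the right side of (15) is at most $c\lambda h/2$. Then $W_1(\widehat H,H_\omega^*)\ge c\lambda h/2$ with probability at least $1/2$. The risk averaged over $\omega$, and hence the maximal risk, is at least a constant times $m^{-1/(2d-1)}$. ∎
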